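\documentclass[12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dis}{dis}
\newcommand{\ep}{\varepsilon}
\newcommand{\leb}{\mathcal L^1}

\title{Box distance via splitting of transport plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nakajima showed that Gromov's box distance between two metric measure
spaces is realized by a transport plan and a closed subset of the product
space. We give a short proof of this theorem in full generality. Both
minimizers are read off from one weakly convergent sequence of pairs of
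measures. Neither a convergence theory for closed sets nor the Prohorov
metric is needed.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Gromov's box distance $\square$ \cite{Gromov} compares two metric measure
spaces by parametrizing both over the unit interval and discarding a set of
small measure (Definition \ref{dfn:box}). Nakajima \cite{Nakajima} expressed
it as the minimum of a transport problem. The purpose of this paper is to
give a simpler proof of that result.

Throughout, $(X,d_X,m_X)$ and $(Y,d_Y,m_Y)$ are complete separable metric
spaces with Borel probability measures. For points $z=(x,y)$ and
$z'=(x',y')$ of $X\times Y$, we write
\[
\Delta(z,z'):=|d_X(x,x')-d_Y(y,y')|.
\]
A nonempty set $S\subset X\times Y$ has {\it distortion}
$\dis S:=\sup_{S\times S}\Delta$. We keep the convention
$\dis\emptyset:=\infty$ of \cite{Nakajima}.

\begin{thm}[Theorem 1.1 in \cite{Nakajima}]\label{thm:main}
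We have
\[
\square(X,Y)=\min_{\pi,S}\max\{1-\pi(S),\dis S\},
\]
the minimum being taken over the transport plans $\pi$ between $m_X$ and
$m_Y$ and the closed sets $S\subset X\times Y$.
\end{thm}

With an infimum in place of the minimum, this is a direct translation of the
definition, which also appears as Proposition 3.3 in Janson's survey
\cite{Janson}. The substance of the theorem is that the infimum is attained.

The proof in \cite{Nakajima} minimizes twice. First, an estimate for the
distortion of neighborhoods shows that the infimum over $S$ is Lipschitz in
$\pi$ for the Prohorov metric, so that Prohorov's theorem yields an optimal
$\pi$ (Lemmas 4.5--4.7 there). Second, an optimal $S$ is obtained from the
selection theorem for Kuratowski--Painlev\'e convergence of closed sets,
after showing that measure and distortion are semicontinuous for this
convergence (Theorem 3.8 and Lemmas 3.9, 4.8 and 4.9 there). Yokota
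\cite{Yokota} adopts these tools for geometric data sets. Khezeli's earlier
attainment theorem for the Gromov--Hausdorff--Prohorov distance of compact
spaces (Theorem 3.6 in \cite{Khezeli}) also combines two compactness
theorems, Blaschke's for sets and Prohorov's for measures.

Our proof takes no limit of sets. We split each almost optimal plan into the
part $\sigma_n$ that is kept and the part $\tau_n$ that is discarded, and
pass to weak limits $\sigma$ and $\tau$. Then
\[
\pi:=\sigma+\tau,\qquad S:=\supp\sigma
\]
is an optimal pair. The bound on $1-\pi(S)$ is automatic, because only
$\tau$ has mass outside $S$. The bound on $\dis S$ holds because an open set
charged by $\sigma$ is eventually charged by $\sigma_n$. This removes the
two-stage minimization, the neighborhood estimate, the Prohorov metric, and
Kuratowski--Painlev\'e convergence with its selection theorem. We quote only
Prohorov's theorem and the existence of parameters, both of which the
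original proof needs as well.

The ingredients have precedents. Passing a pointwise condition to the
support of a weak limit is the classical way to preserve cyclical
monotonicity; see McCann \cite{McCann} and Proposition 5.1.8 in \cite{AGS}.
The closest result in method that we know of is Theorem 2.13 of Chhoa et
al.\ \cite{Chhoa}. For compact spaces, it uses weak compactness and lower
semicontinuity to minimize $\|\Delta\|_{L^p(\mu\otimes\mu)}$,
$1\le p\le\infty$, over the probability measures $\mu$ whose marginals are
bounded by fixed multiples of $m_X$ and $m_Y$. What we add is the
observation that the splitting above makes an argument of this kind produce
both minimizers in Theorem \ref{thm:main}, directly from Gromov's definition.

Theorem \ref{thm:main} is proved in Section \ref{sec:proof}, and two
consequences are recorded in Section \ref{sec:app}. We do not revisit the
companion results of \cite{Nakajima} on other distances.

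\section{Preliminaries}

This section fixes the terminology, which follows \cite{Gromov,Shioya}, and
states the standard facts that we use.

\subsection{Box distance}

\begin{dfn}[mm-space, parameter]
An {\it mm-space} is a complete separable metric space $(X,d_X)$ together
with a Borel probability measure $m_X$. Write $\leb$ for the Lebesgue
measure on $I:=[0,1)$. A {\it parameter} of $X$ is a Borel map
$\varphi\colon I\to X$ whose push-forward $\varphi_*\leb$ equals $m_X$.
\end{dfn}

\begin{thm}[Lemma 4.2 in \cite{Shioya}]\label{thm:param}
Every mm-space has a parameter.
\end{thm}

\begin{dfn}[Box distance]\label{dfn:box}
Let $\varphi$ and $\psi$ be parameters of $X$ and $Y$, let
$\Phi:=(\varphi,\psi)\colon I\to X\times Y$, and let $J\subset I$ be a Borel
set. For $\ep\ge0$, we call the pair $(\Phi,J)$ {\it $\ep$-admissible} if
\[
\leb(I\setminus J)\le\ep
\quad\text{and}\quad
\Delta(\Phi(s),\Phi(t))\le\ep\ \text{ for all }s,t\in J.
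\]
The {\it box distance} $\square(X,Y)$ is the infimum of those $\ep$ for
which an $\ep$-admissible pair exists.
\end{dfn}

The choice $J=\emptyset$ shows that $\square(X,Y)\le1$.

\begin{dfn}[Transport plan]
A {\it transport plan} between $m_X$ and $m_Y$ is a Borel probability
measure on $X\times Y$ with marginals $m_X$ and $m_Y$. These measures form
the set $\Pi(m_X,m_Y)$.
\end{dfn}

\subsection{Supports and weak convergence}

Let $Z$ be a complete separable metric space. All measures on $Z$ are
finite, nonnegative and Borel.

The {\it support} $\supp\mu$ of a measure $\mu$ is the complement of the
union of all open $\mu$-null sets. It is closed. By separability, countably
many of these open sets have the same union, so that
\begin{equation}\label{eq:supp}
\mu(Z\setminus\supp\mu)=0.
\end{equation}

Measures $\mu_n$ {\it converge weakly} to $\mu$ if
$\int f\,d\mu_n\to\int f\,d\mu$ for every bounded continuous function $f$.
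In that case $\mu_n(Z)\to\mu(Z)$, and
\begin{equation}\label{eq:open}
\liminf_{n\to\infty}\mu_n(U)\ge\mu(U)\quad\text{for every open }U\subset Z,
\end{equation}
since the indicator of $U$ is an increasing limit of nonnegative continuous
functions.

A family of measures is {\it tight} if for every $\eta>0$ there is a compact
set whose complement has measure at most $\eta$ for all members of the
family.

\begin{thm}[Ulam, Prohorov; Theorems 7.1.7 and 8.6.2 in \cite{Bogachev}]
\label{thm:prohorov}
Each single measure on $Z$ is tight. Each tight sequence of measures on $Z$
of mass at most one has a weakly convergent subsequence.
\end{thm}

\section{Box distance via splitting of transport plans}\label{sec:proof}

We equip $Z:=X\times Y$ with the maximum metric, which is complete and
separable. The function $\Delta$ is continuous on $Z\times Z$.

\begin{proof}[Proof of Theorem {\rm\ref{thm:main}}]
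Put $\ep:=\square(X,Y)$.

First, let $\pi\in\Pi(m_X,m_Y)$ and a closed set $S\subset Z$ be given, with
$\delta:=\max\{1-\pi(S),\dis S\}$ finite. By Theorem \ref{thm:param}, the
mm-space $(Z,\pi)$ has a parameter $\Phi$. Its components are parameters of
$X$ and $Y$, and the pair $(\Phi,\Phi^{-1}(S))$ is $\delta$-admissible. Hence
$\ep\le\delta$.

It remains to find $\pi$ and $S$ with $1-\pi(S)\le\ep$ and $\dis S\le\ep$.
For each $n\ge1$, choose an $(\ep+1/n)$-admissible pair $(\Phi_n,J_n)$ and
put
\[
\sigma_n:=(\Phi_n)_*(\leb|_{J_n}),\qquad
\tau_n:=(\Phi_n)_*(\leb|_{I\setminus J_n}).
\]
Then $\sigma_n+\tau_n\in\Pi(m_X,m_Y)$. For compact sets $K\subset X$ and
$L\subset Y$, we therefore have
\[
(\sigma_n+\tau_n)(Z\setminus(K\times L))
\le m_X(X\setminus K)+m_Y(Y\setminus L).
\]
By Theorem \ref{thm:prohorov}, both sequences are tight, and
$\sigma_n\to\sigma$ and $\tau_n\to\tau$ weakly along a common subsequence,
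to which we now restrict $n$. Define
\[
\pi:=\sigma+\tau,\qquad S:=\supp\sigma.
\]
Marginals pass to weak limits, so $\pi\in\Pi(m_X,m_Y)$. By \eqref{eq:supp},
\begin{equation}\label{eq:mass}
1-\pi(S)=\tau(Z\setminus S)\le\tau(Z)
=\lim_{n}\leb(I\setminus J_n)\le\ep.
\end{equation}

Next, take $z,z'\in S$ and a real number $c<\Delta(z,z')$. Choose open sets
$U\ni z$ and $U'\ni z'$ such that $\Delta>c$ on $U\times U'$. Both have
positive $\sigma$-measure. By \eqref{eq:open}, both have positive
$\sigma_n$-measure for all large $n$. For such $n$ there are $s,t\in J_n$
with $\Phi_n(s)\in U$ and $\Phi_n(t)\in U'$, whence
\[
c<\Delta(\Phi_n(s),\Phi_n(t))\le\ep+1/n.
\]
Letting $n\to\infty$ and then $c\uparrow\Delta(z,z')$ gives
$\Delta(z,z')\le\ep$. Thus $\dis S\le\ep$ if $S$ is nonempty. If $S$ is
empty, then $\ep\ge1$ by \eqref{eq:mass}, and any one-point set serves in
place of $S$.
\end{proof}

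\begin{rem}
The proof uses only that $\Delta$ is nonnegative, lower semicontinuous and
zero on the diagonal. Hence Theorem \ref{thm:main} remains true if, in the
definition of $\Delta$ and thus on both sides of the formula, $d_X$ and $d_Y$
are replaced by any continuous real functions on $X\times X$ and $Y\times Y$
that vanish on the diagonals. These need not be symmetric or satisfy the
triangle inequality.
\end{rem}

\section{Applications}\label{sec:app}

We first note that Gromov's original infimum is attained too.

\begin{cor}
For any mm-spaces $X$ and $Y$, there is a $\square(X,Y)$-admissible pair.
\end{cor}

\begin{proof}
Take a minimizer $(\pi,S)$ in Theorem \ref{thm:main} and a parameter $\Phi$
of $(Z,\pi)$. Then $(\Phi,\Phi^{-1}(S))$ is such a pair.
\end{proof}

The second consequence is the nondegeneracy of $\square$, a theorem of
Gromov \cite{Gromov}. The idea of deriving it from Theorem \ref{thm:main} is
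Nakajima's (Section 7 in \cite{Nakajima}).

\begin{cor}
If $\square(X,Y)=0$, then there is a surjective isometry
$f\colon\supp m_X\to\supp m_Y$ with $f_*m_X=m_Y$.
\end{cor}

\begin{proof}
Theorem \ref{thm:main} gives a transport plan $\pi$ and a closed set $S$
with $\pi(S)=1$ and $\dis S=0$. The set $T:=\supp\pi$ lies in $S$, so the
projections $p\colon T\to X$ and $q\colon T\to Y$ are isometric embeddings
for the maximum metric. They send $\pi$ to $m_X$ and $m_Y$. Since $T$ is
complete, $p(T)$ is closed. It has full measure, and every open set that
meets it has positive measure. Hence $p(T)=\supp m_X$, and likewise
$q(T)=\supp m_Y$. The map $f:=q\circ p^{-1}$ is as required.
\end{proof}

\end{document}
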